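# The Level of a Semisimple Dynamical Lie Algebra Controls Loss Concentration in Deep Quantum Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lie algebraic theory of barren plateaus computes the loss variance of a deep circuit once an input state and an observable have been chosen. We ask how large the fluctuations can be for the best choice. For a circuit that is Haar distributed over the group of a semisimple dynamical Lie algebra, the answer is governed by one number κ, the largest ratio of level to dual Coxeter number among the simple ideals. For every pure input, 1-Lipschitz functions of the output have Gaussian tails with variance parameter $\mathcal O(\kappa+\kappa^2)$. When $\kappa\le1$, the best constant in the corresponding Poincaré inequality is $\Theta(\kappa)$ for every such algebra. For expectation values, the best ratio of loss variance to shot noise is at most $4\kappa(1+\kappa)$, and at least of order κ divided by the logarithm of the rank. Neither the constant 4 nor the logarithm can be improved. As an application, the acceptance probability of $t$ parallel forward queries to a Haar random unitary in dimension $N$ has tails $2e^{-\Omega(Nx^2/t)}$, even with entangled inputs.

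## I. Introduction

A variational quantum algorithm has a barren plateau (BP) when its loss varies by an exponentially small amount over most of parameter space [1]. For deep circuits, Ragone et al. [2] and Fontana et al. [3] explained this phenomenon through the dynamical Lie algebra (DLA) $\mathfrak g$ generated by the gates. When the state or the observable lies in $i\mathfrak g$, each simple ideal contributes to the variance a product of two purities divided by its dimension. The restriction to $i\mathfrak g$ was lifted for matchgates in Ref. [4], and recently for general compact groups [5, 6]. The resulting formulas are sums over the irreducible components of operator space.

These formulas evaluate a given loss. They leave open what a given *circuit* can achieve. Could a highly entangled input, an observable far from the DLA, or a joint measurement on many runs give a much stronger signal than the textbook choices? A direct maximization would require knowing which purities, and which coherences between equivalent components, a quantum state can have.

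The general estimates known to us do not settle the matter. The universal bound of Ref. [5], stated for irreducible actions, equals one for every nontrivial Pauli observable. Concentration of measure on the group [7, 8] covers all states, but it gives no decay for matchgates, and for $t$ runs of a circuit it loses a factor $t^2$ [9]. Closest to our question is the last estimate in the Methods of Ref. [2]. It points to a variance of at most order $1/\sqrt{\dim\mathfrak g}$ for weight states and observables in a simple DLA, under a boundedness assumption on the highest weight.

In this work we answer the question for every semisimple DLA. The relevant invariant is the ratio κ of the level of the representation to the dual Coxeter number. When κ is small, the output of a deep circuit is at least as concentrated as a random point on a sphere of dimension about $1/\kappa$, whatever the input. We also prove converses for each individual algebra.

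## II. Results

### A. Loss functions and their largest fluctuations

Let $\mathcal H$ be a finite-dimensional Hilbert space and $\mathfrak g\subseteq\mathfrak u(\mathcal H)$ the DLA of a circuit. Except in Proposition 2, $\mathfrak g=\bigoplus_j\mathfrak g_j$ is nonzero and semisimple, with simple ideals $\mathfrak g_j$. We work in the deep limit, where the circuit $U$ is Haar distributed on $G=e^{\mathfrak g}$. For a state ρ and a Hermitian operator $O$, the loss and its single-shot variance are

$$
\ell_U(\rho,O)=\mathrm{Tr}[U\rho U^\dagger O],\qquad \sigma_U^2=\ell_U(\rho,O^2)-\ell_U(\rho,O)^2 .
$$

We define $\mathcal V$, $\mathcal S$ and $\mathcal K$ as the smallest constants such that

$$
\mathrm{Var}[\ell_U]\le\mathcal V\,\|O\|_\infty^2,\qquad
\mathrm{Var}[\ell_U]\le\mathcal S\;\mathbb E[\sigma_U^2],\qquad
\mathrm{Var}[F(U\psi)]\le\mathcal K\;\mathbb E\|\nabla F(U\psi)\|^2
$$

for all ρ and $O$, all unit vectors ψ, and all smooth $F:\mathcal H\to\mathbb R$. The gradient refers to the real inner product $\mathrm{Re}\langle\cdot,\cdot\rangle$.

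Thus $\mathcal V$ is the largest variance of a bounded loss, and $\mathcal S$ is the best signal-to-noise ratio. For a fixed loss, the inverse ratio was proposed in Ref. [10] as a measure of the number of shots needed to resolve the landscape. Both quantities involve only second moments, so they are the same for any 2-design over $G$. The Poincaré constant $\mathcal K$ also covers nonlinear losses.

### B. The level of a dynamical Lie algebra

Let $\vartheta_j$ be the highest root of $\mathfrak g_j$ and $h_j^\vee$ its dual Coxeter number. The latter is $N$ for $\mathfrak{su}(N)$, $N-2$ for $\mathfrak{so}(N)$ with $N\ge5$, and $r+1$ for the symplectic algebra of rank $r$. The *level* $k_j$ is the maximum of $\langle\lambda,\vartheta_j^\vee\rangle$ over the weights λ of $\mathcal H$. Equivalently, it is twice the largest spin in $\mathcal H$ of the $\mathfrak{su}(2)$ subalgebra attached to $\vartheta_j$. We set

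$$
\kappa=\max_j\frac{k_j}{h_j^\vee}.
$$

| Circuit | DLA | κ |
|---|---|---|
| Universal, $n$ qubits | $\mathfrak{su}(2^n)$ | $2^{-n}$ |
| Matchgates, $n\ge3$ qubits | $\mathfrak{so}(2n)$ | $1/(2n-2)$ |
| Single-qubit gates | $\mathfrak{su}(2)^{\oplus n}$ | $1/2$ |
| $k$ photons in $N$ modes | $\mathfrak{su}(N)$ | $k/N$ |
| Spin $S$ | $\mathfrak{su}(2)$ | $S$ |

Idle ancillas do not change κ. Since weights add in tensor products, replacing $U$ by $U^{\otimes t}$ replaces κ by $t\kappa$.

### C. Main results

Below, $c$ and $c'$ denote positive universal constants. All proofs are in the Supplemental Information, apart from the examples computed in the Methods.

**Theorem 1.** *For every semisimple DLA,*

$$
c\,\kappa\le\mathcal K\le\kappa(1+\kappa). \tag{1}
$$

*Moreover, for every unit vector ψ, every real $L$-Lipschitz function $F$ on the unit sphere of $\mathcal H$, and every $x>0$,*

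$$
\Pr\big[\,|F(U\psi)-\mathbb EF(U\psi)|\ge x\,\big]\le2\exp\!\Big(-\frac{x^2}{128\,\kappa(1+\kappa)L^2}\Big). \tag{2}
$$

For universal circuits, Eq. (2) is Lévy's lemma up to a constant. For matchgates it gives tails $2e^{-cnx^2/L^2}$ for every input, including non-Gaussian states entangled with ancillas. Neither $\dim\mathcal H$ nor the number of ideals enters the bound.

**Theorem 2.** *Let $\mathfrak g$ be semisimple, and let $r$ be the rank of an ideal attaining κ. Then*

$$
\frac{c\,\kappa}{\log(1+r)}\le\mathcal S\le4\kappa(1+\kappa),\qquad
c\min\Big\{1,\frac{\kappa}{\log(1+r)}\Big\}\le\mathcal V\le4\kappa. \tag{3}
$$

*The lower bounds are achieved with a highest weight input. If $\mathcal H$ is irreducible, then $\mathcal S\le2\kappa$. The constants 4 and 2 in the bounds on $\mathcal S$ cannot be lowered.*

So when $\kappa\le1$, optimizing over all input states gains at most a logarithmic factor over a highest weight state with a suitable observable. The logarithm in Eq. (3) is necessary.

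**Proposition 1.** *For infinitely many $N$ there is an irreducible representation of $\mathfrak{su}(N)$ with $\kappa=\Theta(\log N/N)$ for which $\mathcal S$ and $\mathcal V$ are $\mathcal O(1/N)$.*

### D. Consequences for barren plateaus

*(i) The dimension of the DLA.* Ref. [11] conjectured a connection between BPs and $\dim\mathfrak g$. For a fixed loss outside the DLA this connection can fail [4]. For the best loss it holds, with the smallest ideal in place of $\mathfrak g$.

**Corollary 1.** *Let $\mathfrak g$ be a semisimple DLA on $n$ qubits, and let $D=\min_j\dim\mathfrak g_j$. Then*

$$
\frac{c}{\sqrt D}\le\mathcal V\le\frac{c'n}{\sqrt D}.
$$

*If $D\ge b^n$ for a fixed $b>1$, then all levels are bounded and $\mathcal V=\Theta(D^{-1/2})$, with constants depending only on $b$.*

Hence the losses with $\|O\|_\infty\le1$ have a BP uniformly in ρ and $O$ exactly when every simple ideal is exponentially large. In that regime, boundedness of the highest weights is automatic.

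*(ii) Entangled runs.* Entanglement across $t$ probes can improve a phase estimate quadratically. It gives no such advantage against a plateau.

**Corollary 2.** *Let $\mathfrak g$ be semisimple and $U$ Haar distributed on $G$. Apply $U^{\otimes t}\otimes\mathbb 1$ to any state of $t$ copies of $\mathcal H$ and an ancilla. The probability $p(U)$ of any outcome of any joint measurement satisfies*

$$
\mathrm{Var}[p]\le t\kappa,\qquad \Pr\big[\,|p-\mathbb Ep|\ge x\,\big]\le2\exp\!\Big(-\frac{x^2}{256\,t\kappa}\Big).
$$

*A product input and a suitable measurement achieve $\mathrm{Var}[p]\ge c\min\{1,t\kappa/\log(1+r)\}$.*

For a Haar random unitary in dimension $N$, the standard tail exponent is of order $Nx^2/t^2$ (see Ref. [9], and Ref. [12] for a recent use). Corollary 2 improves it to $Nx^2/t$ for parallel queries. Some restriction on the queries is needed, since amplitude estimation with $U$ and $U^\dagger$ reaches constant variance at $t=\mathcal O(\sqrt N)$. Concentration for parallel queries to Boolean oracles is studied in Ref. [13].

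### E. Incorporating noise and a center

Noise in state preparation or measurement replaces ρ by another state and $O$ by an observable of no larger norm. The upper bounds on $\mathcal V$ therefore apply unchanged. A center leads to a dichotomy.

**Proposition 2.** *Let $\mathfrak g=\mathfrak s\oplus\mathfrak z$, with $\mathfrak s\neq0$ semisimple and $\mathfrak z$ central, and let $U$ be Haar distributed on the closure of $e^{\mathfrak g}$. If $\mathfrak z$ acts by scalars on each $\mathfrak s$-isotypic component of $\mathcal H$, then Eq. (3) holds with the κ and $r$ of $\mathfrak s$. Otherwise $\mathcal V\ge1/2$.*

## III. Discussion

The dimension of a DLA depends only on the abstract algebra, while κ also records how the algebra acts. The difference is visible already for $\mathfrak{su}(N)$. Fermions in $N$ modes have level one at every nontrivial filling, so their best signal-to-noise ratio is $\mathcal O(1/N)$. For $k$ bosons it is exactly $k/N$, as shown in the Methods.

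Our results concern the deep limit and do not address shallow circuits or warm starts. The observables in the lower bounds need not be efficiently measurable, and a large variance does not guarantee successful optimization. We have not optimized the constant in Eq. (2). Two questions remain open. One is to determine the order of $\mathcal S$ within the window of Eq. (3) for each representation. The other is to find the analogue of Corollary 2 for adaptive protocols without access to $U^\dagger$.

## IV. Methods

### A. Conventions and the main idea

We use the inner product $(X,Y)=-\mathrm{Tr}[\mathrm{ad}_X\mathrm{ad}_Y]$ on $\mathfrak g$, with norm $|\cdot|$ and orthonormal basis $\{X_a\}$. Weights are identified with vectors in a Cartan subalgebra $\mathfrak t$. We write δ for half the sum of the positive roots, $\omega_i$ for the fundamental weights, and $\mathrm{tr}$ for the normalized trace. On the irreducible module $V_\mu$, the Casimir operator $-\sum_aX_a^2$ equals $C_\mu=(\mu,\mu+2\delta)$. In this normalization [14],

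$$
C_{\vartheta_j}=1,\qquad |\vartheta_j|^2=\frac1{h_j^\vee},\qquad (\lambda,\mu)=2\sum_{\alpha>0}(\lambda,\alpha)(\mu,\alpha). \tag{4}
$$

In particular, $|(\lambda,\alpha)|\le\kappa/2$ for every weight λ of $\mathcal H$ and every root α.

The usual concentration argument uses the largest speed $\|X\psi\|$ over unit directions $X\in\mathfrak g$. We instead bound the second moment of the split Casimir operator on product vectors (Lemma 1). Applied to functions on $G$, this gives the Poincaré inequality. Applied to the adjoint representation, it shows that the metric of $G$ can be stretched along the fast directions while its Ricci curvature stays positive. This gives the Gaussian tails.

### B. Examples and optimality of the constants

Let $\mathcal H=V_\lambda$ with $\mathfrak g$ simple, and take the highest weight state and $O=iX$ with $X\in\mathfrak g$. The formula of Ref. [2] gives $\mathrm{Var}[\ell_U]=|\lambda|^2|X|^2/\dim\mathfrak g$. Also, $\mathrm{Var}[\ell_U]+\mathbb E\sigma_U^2=\mathrm{tr}\,O^2=C_\lambda|X|^2/\dim\mathfrak g$. This proves the left inequality in

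$$
\frac{|\lambda|^2}{(\lambda,2\delta)}\le\mathcal S\le s(\lambda):=\max_\mu\frac{2(\lambda,\mu)}{C_\mu}, \tag{5}
$$

where μ runs over the nonzero highest weights of $\mathrm{End}(V_\lambda)$. The right inequality is proved in Supplementary Note 3.

*(i) Photons and spins.* For $\mathrm{Sym}^k(\mathbb C^N)$, the left side of Eq. (5) is $k/N$. The weights μ are $m\vartheta$ with $1\le m\le k$, and they satisfy $2(\lambda,m\vartheta)=mk/N$ and $C_{m\vartheta}\ge m$. Hence $\mathcal S=k/N$ exactly, and $\mathcal S=S$ for spin $S$. For a coherent input, these values correspond to known eigenvalues of the Berezin transform [15, 16]. Equation (5) shows that no other input does better.

*(ii) The constant 2.* Let $\mathfrak{so}(N)$ act on $\mathbb C^N$, so that $\kappa=1/(N-2)$. A real unit vector and a traceless real symmetric $O$ give $\mathrm{Var}[\ell_U]=2\,\mathrm{tr}\,O^2/(N+2)$. Thus $\mathcal S\ge2/N=(2-o(1))\kappa$.

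*(iii) The constant 4.* Add an invariant vector $|0\rangle$ to the previous representation. Take $\psi=\sqrt\epsilon\,|0\rangle+\sqrt{1-\epsilon}\,|1\rangle$ and $O=|0\rangle\langle1|+|1\rangle\langle0|$. The loss has mean zero and variance $4\epsilon(1-\epsilon)/N$, while $\mathbb E\,\ell_U(\rho,O^2)=\epsilon+(1-\epsilon)/N$. With $\epsilon=N^{-1/2}$ we get $\mathcal S\ge(4-o(1))\kappa$.

*(iv) The quadratic term in Eq. (1).* Take $\mathfrak{su}(N)$ with $N$ even and $\lambda=k\omega_{N/2}$, so that $C_\lambda=k(k+N)/8$. Let ψ be maximally entangled between $V_\lambda$ and an ancilla. Its orbit is a copy of $G$ with the metric multiplied by $C_\lambda/\dim\mathfrak g$. The matrix entries of the adjoint representation, extended off the orbit as in Supplementary Note 2, give $\mathcal K\ge\kappa(1+\kappa)/8$.

*(v) Bounded Dynkin labels are not enough.* The module $V_\delta$ of $\mathfrak{su}(N)$ fills $N(N-1)/2$ qubits, and all its Dynkin labels equal one. The computation above gives variance $|\delta|^2/C_\delta=1/3$ when $\mathrm{tr}\,O^2=1$, for every $N$. The boundedness assumption in Ref. [2] should therefore be placed on the level, which here is $N-1$.

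## References

1. J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush and H. Neven, Nat. Commun. **9**, 4812 (2018).
2. M. Ragone et al., *A Lie algebraic theory of barren plateaus for deep parameterized quantum circuits*, arXiv:2309.09342.
3. E. Fontana et al., *The adjoint is all you need*, arXiv:2309.07902.
4. N. L. Diaz, D. García-Martín, S. Kazi, M. Larocca and M. Cerezo, *Showcasing a barren plateau theory beyond the dynamical Lie algebra*, arXiv:2310.11505.
5. P. Alcântara, L. Morais and R. Chaves, *A representation-theoretic framework for characterizing barren plateaus*, arXiv:2609.04462.
6. W. Xie, W. Szpankowski and A. Grama, *Structure makes quantum circuits trainable*, arXiv:2611.18378.
7. M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001).
8. E. Meckes, *The Random Matrix Theory of the Classical Compact Groups* (Cambridge, 2019).
9. W. Kretschmer, *Quantum pseudorandomness and classical complexity*, TQC 2021.
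10. A. Makarovskiy et al., *The trainability of photonic quantum circuits*, arXiv:2607.21544.
11. M. Larocca et al., Quantum **6**, 824 (2022).
12. M. Hhan, *Derivatives of quantum randomness*, arXiv:2609.14626, Lemma 2.2.
13. G. Blanc, J. Docter, C. Strassle and L.-Y. Tan, *Quantum speedups require structure or depth*, arXiv:2608.19158.
14. N. Bourbaki, *Lie Groups and Lie Algebras*, Chapters 4–9 (Springer).
15. G. Zhang, *Berezin transform on compact Hermitian symmetric spaces*, Manuscripta Math. **97**, 371 (1998).
16. L. Ioos, V. Kaminker, L. Polterovich and D. Shmoish, *Spectral aspects of the Berezin transform*, arXiv:1811.03155.
17. R. Bhatia and C. Davis, *A better bound on the variance*, Amer. Math. Monthly **107**, 353 (2000).
18. A. L. Besse, *Einstein Manifolds* (Springer, 1987), Corollary 7.38.
19. F. Panelli and F. Podestà, *On the first eigenvalue of invariant Kähler metrics*, arXiv:1411.1880.
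20. D. Goldstein, R. Guralnick and R. Stong, *A lower bound for the dimension of a highest weight module*, Represent. Theory **21** (2017).

---

# Supplemental Information

Throughout, $\beta=\kappa(1+\kappa)$ and ψ is a unit vector. On a tensor product of two representations, $\Omega=-\sum_aX_a\otimes X_a$ denotes the split Casimir operator, which is Hermitian.

## Supplementary Note 1: Proof of the upper bounds in Theorem 1

**Lemma 1.** *Let $W$ be a finite-dimensional unitary representation on which the Casimir operator is a scalar $C$.*

*(a) On each $V_\mu\otimes V_\lambda\subseteq W\otimes\mathcal H$, we have $-(1+\kappa)C\le\Omega\le(\lambda,\mu)\le\kappa C$.*

*(b) If $w\in W$ satisfies $\langle w,Xw\rangle=0$ for all $X\in\mathfrak g$, then $\|\Omega(w\otimes\psi)\|^2\le\beta C^2\|w\|^2$.*

*Proof.* By Eq. (4), every Weyl translate $\lambda'$ of λ satisfies

$$
|(\lambda',\mu)|\le\kappa\sum_{\alpha>0}(\mu,\alpha)=\kappa(\mu,2\delta)\le\kappa C .
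$$

Each weight ξ of $V_\mu$ lies in the convex hull of the Weyl orbit of μ. Therefore $-\kappa C\le(\lambda,\xi)\le(\lambda,\mu)$. For the same reason $|\xi|\le|\mu|$ and $|(\xi,\delta)|\le(\mu,\delta)$, so $|(\xi,\xi+2\delta)|\le C$.

Every irreducible summand of $V_\mu\otimes V_\lambda$ has highest weight $\lambda+\xi$ for some such ξ. On that summand,

$$
\Omega=\tfrac12(C_{\lambda+\xi}-C_\lambda-C)=(\lambda,\xi)+\tfrac12\big[(\xi,\xi+2\delta)-C\big].
$$

The last term lies in $[-C,0]$, which proves (a).

For (b) we use the argument of Bhatia and Davis [17]. By (a),

$$
0\le(\kappa C-\Omega)\big(\Omega+(1+\kappa)C\big)=\beta C^2-C\Omega-\Omega^2 .
$$

Take the expectation in $w\otimes\psi$. The expectation of Ω vanishes by hypothesis. ∎

**The Poincaré inequality.** Let $\mathfrak g$ act on functions on $G$ by $(Xu)(U)=\frac{d}{d\tau}u(Ue^{\tau X})|_{\tau=0}$, and put $\Delta=-\sum_aX_a^2$. The eigenspaces of Δ are finite-dimensional, orthogonal and $\mathfrak g$-invariant. The components of a real function in these eigenspaces are real, and every real $u$ satisfies $\langle u,Xu\rangle=\frac12\mathbb E[X(u^2)]=0$. Summing Lemma 1(b) over the eigenspaces gives, for smooth real $u$,

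$$
\mathbb E\Big\|\sum_a(X_au)(U)\,X_a\psi\Big\|^2\le\beta\,\mathbb E[(\Delta u)^2]. \tag{6}
$$

Let $f(U)=F(U\psi)$, and solve $\Delta u=f-\mathbb Ef$. Since $X_af=\mathrm{Re}\langle\nabla F(U\psi),UX_a\psi\rangle$, integration by parts gives

$$
\mathrm{Var}[f]=\sum_a\mathbb E[(X_af)(X_au)]=\mathbb E\,\mathrm{Re}\Big\langle\nabla F(U\psi),\,U\sum_a(X_au)X_a\psi\Big\rangle .
$$

By Cauchy–Schwarz and Eq. (6), this is at most $(\mathbb E\|\nabla F\|^2)^{1/2}(\beta\,\mathrm{Var}[f])^{1/2}$. Hence $\mathcal K\le\beta$.

**The tail bound.** We use two standard facts. First, a left-invariant metric $\gamma$ on a compact group, with $\gamma$-orthonormal basis $\{e_a\}$, has Ricci curvature [18]

$$
\mathrm{Ric}(X,X)=\tfrac12|X|^2-\tfrac12\sum_a\gamma([X,e_a],[X,e_a])+\tfrac14\sum_{a,b}\gamma([e_a,e_b],X)^2 . \tag{7}
$$

Second, on a compact connected manifold with $\mathrm{Ric}\ge\rho_0\gamma$, where $\rho_0>0$, a Λ-Lipschitz function deviates from its mean by at least $x$ with probability at most $2e^{-\rho_0x^2/(2\Lambda^2)}$ under the normalized volume. This is the Gromov–Milman and Bakry–Émery theorem [7].

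Define a positive semidefinite operator $R$ on $\mathfrak g$ by $(X,RY)=\mathrm{Re}\langle X\psi,Y\psi\rangle/(8\beta)$. Apply Lemma 1(b) to $W=\mathfrak g_{\mathbb C}$, where $C=1$, and to $w=X\in\mathfrak g$. Since $(X_b,[X_a,X])=(X_a,[X,X_b])$, we obtain

$$
\mathrm{Tr}[\mathrm{ad}_X^TR\,\mathrm{ad}_X]=\frac1{8\beta}\sum_b\|[X,X_b]\psi\|^2=\frac{\|\Omega(X\otimes\psi)\|^2}{8\beta}\le\frac{|X|^2}8 . \tag{8}
$$

Take $M=\mathbb 1+R$ and $\gamma(X,Y)=(X,MY)$, so that $e_a=M^{-1/2}X_a$. Because $M^{-1}\le\mathbb 1$, the first sum in Eq. (7) is

$$
\mathrm{Tr}[M^{-1}\mathrm{ad}_X^TM\,\mathrm{ad}_X]\le\mathrm{Tr}[\mathrm{ad}_X^TM\,\mathrm{ad}_X]\le\tfrac98|X|^2 .
$$

For the second sum, put $A=\mathrm{ad}_{MX}$, and write $M^{-1}=\mathbb 1-R'$ with $0\le R'\le R$. By invariance of the inner product and $A^T=-A$, that sum is

$$
\mathrm{Tr}[A^TM^{-1}AM^{-1}]=|MX|^2-2\,\mathrm{Tr}[A^TR'A]+\mathrm{Tr}[A^TR'AR']\ge\tfrac34|MX|^2 .
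$$

Here we used Eq. (8) for $MX$ and dropped the last term, which is nonnegative. Since $|X|^2\le\gamma(X,X)\le|MX|^2$,

$$
\mathrm{Ric}(X,X)\ge-\tfrac1{16}|X|^2+\tfrac3{16}|MX|^2\ge\tfrac18\gamma(X,X).
$$

The normalized volume of γ is the Haar measure. Moreover $\|UX\psi\|^2\le8\beta\,\gamma(X,X)$, so $U\mapsto F(U\psi)$ is $\sqrt{8\beta}\,L$-Lipschitz for γ. Equation (2) follows. ∎

## Supplementary Note 2: Proof of the lower bound in Theorem 1

Choose a highest weight vector $v$ and an ideal that together attain κ. Our test functions depend only on that ideal, so we may assume that $\mathfrak g$ is simple. Let λ be the weight of $v$ and $k$ its level. As in work on the spectra of flag manifolds [19], we use matrix entries of the adjoint representation.

Call $\xi\in\mathfrak t$ *admissible* if $(\xi,\alpha)=0$ for every root α with $(\lambda,\alpha)=0$. The stabilizer of $v$ lies in the centralizer of λ, which is connected and fixes every admissible ξ. Hence $f_a(Uv)=(X_a,\mathrm{Ad}_U\xi)$ is a smooth function on the orbit $Gv$. It extends smoothly to $\mathcal H$ with the same gradient along the orbit: compose it with the nearest-point projection in a tubular neighborhood, and cut off.

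For a unit vector $X$ in the real root plane of $\alpha>0$, we have $\|Xv\|^2=(\lambda,\alpha)/2$ and $|[X,\xi]|^2=(\xi,\alpha)^2$. Distinct root planes and $\mathfrak t$ give mutually orthogonal tangent directions. Therefore

$$
\sum_a\mathrm{Var}[f_a]=|\xi|^2,\qquad \sum_a\|\nabla f_a\|^2=4\mathcal E(\xi),\qquad \mathcal E(\xi):=\sum_{\alpha:\,(\lambda,\alpha)>0}\frac{(\xi,\alpha)^2}{(\lambda,\alpha)} .
$$

It suffices to find a nonzero admissible ξ with $|\xi|^2/\mathcal E(\xi)\ge c\kappa$.

For the five exceptional algebras, take $\xi=\lambda$. The ratio is then at least $|\lambda|/|2\delta|\ge\kappa/(4|\vartheta||\delta|)$.

For the classical algebras we use standard coordinates, since the ratio is unchanged when the inner product is rescaled. Write $\lambda=(x_1\ge\dots\ge x_N)$. In types B, C and D we may assume $x_N\ge0$, using the diagram symmetry in type D. In type A we shift the coordinates so that zero is a median, and pass to the dual if needed so that $x_1\ge|x_N|$. In all cases $x_1\ge k/2$ and $h^\vee\ge N$.

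Put $a=x_1/(4\sqrt N)$, choose $p$ maximizing $x_p+a\sqrt p$, and put $w=a\sqrt p$. Then

$$
x_p-w\ge x_1/2,\qquad x_p-x_j\ge a(\sqrt j-\sqrt p)\quad\text{for all }j. \tag{9}
$$

Let φ equal 0 below $x_p-w$, equal 1 above $x_p$, and be linear in between. Set $\xi_i=\varphi(x_i)$. Then $\xi_i=1$ for $i\le p$, and $\xi_i=0$ for $i\ge4p$. In type A we also subtract the mean of the coordinates. This changes no $(\xi,\alpha)$, and it loses at most half of $|\xi|^2$, because at most half of the coordinates were nonzero. The resulting vector is admissible and has $|\xi|^2\ge p/2$.

A root $e_i-e_j$ with $i<j$ contributes to $\mathcal E$ only if $x_i>x_p-w$, which forces $i<4p$. We claim that it contributes at most $4/(a\sqrt j)$.

- If $j\le16p$, then $|\xi_i-\xi_j|\le\min\{1,(x_i-x_j)/w\}$, so the contribution is at most $1/w\le4/(a\sqrt j)$.
- If $j>16p$, then Eq. (9) gives $x_i-x_j\ge a(\sqrt j-2\sqrt p)\ge a\sqrt j/2$.

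These roots thus contribute at most $4p\cdot8\sqrt N/a=128pN/x_1$ in total. At most $4pN$ roots of the forms $e_i+e_j$, $e_i$ and $2e_i$ contribute, each at most $8/x_1$. Hence

$$
\frac{|\xi|^2}{\mathcal E(\xi)}\ge\frac{x_1}{320N}\ge\frac\kappa{640}.\qquad∎
$$

## Supplementary Note 3: Proof of Theorem 2

**General upper bounds.** Purifying ρ leaves κ unchanged. Near the unit sphere take $F(v)=\langle v,Ov\rangle/\langle v,v\rangle$, so that $\|\nabla F(U\psi)\|^2=4\sigma_U^2$. Theorem 1 gives $\mathcal S\le4\beta$. If $\|O\|_\infty\le1$, then $\mathbb E\sigma_U^2\le1-\mathrm{Var}[\ell_U]$, and so

$$
\mathcal V\le\frac{4\beta}{1+4\beta}=\frac{4\kappa(1+\kappa)}{(1+2\kappa)^2}\le4\kappa .
$$

**The irreducible case.** Let $\mathcal H=V_\lambda$, let $O$ be traceless, and let $f(U)=\langle U\psi,OU\psi\rangle$, which has mean zero. Let Π project $L^2(G)\otimes V_\lambda$ onto its λ-isotypic component, with $G$ acting on functions by right translation.

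The map that sends ψ to the vector-valued function $A(U)=U^\dagger OU\psi$ is an intertwiner, so $\Pi A=A$. Also $\|A\|^2=\mathrm{tr}\,O^2$. Consequently

$$
\|f\|_2^2=\langle A,f\otimes\psi\rangle\le(\mathrm{tr}\,O^2)^{1/2}\,\|\Pi(f\otimes\psi)\| . \tag{10}
$$

Write $s=s(\lambda)$ as in Eq. (5), and let $f_C$ be the component of $f$ with Casimir eigenvalue $C$. It is real, and it generates a module $W$ whose irreducible types all occur in $\mathrm{End}(V_\lambda)$. By Lemma 1(a), the operator $sC/2-\Omega$ is nonnegative on $W\otimes V_\lambda$. Its expectation in $f_C\otimes\psi$ is $(sC/2)\|f_C\|_2^2$. On the range of Π it equals $(1+s)C/2$, because $\Omega=-C/2$ there. Hence

$$
\|\Pi(f_C\otimes\psi)\|^2\le\frac s{1+s}\|f_C\|_2^2 .
$$

Summing over $C$ and using Eq. (10) gives

$$
\mathrm{Var}[\ell_U]\le\frac s{1+s}\,\mathrm{tr}\,O^2 . \tag{11}
$$

This extends to mixed states by convexity, and to all $O$ by subtracting the trace. For traceless $O$ we have $\mathrm{tr}\,O^2=\mathrm{Var}[\ell_U]+\mathbb E\sigma_U^2$, so $\mathcal S\le s$. Lemma 1(a) gives $s\le2\kappa$. The constants 2 and 4 are optimal by examples (ii) and (iii) of the Methods.

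**Lower bounds.** Restrict to one irreducible component of $\mathcal H$, and to the tensor factor on which the chosen ideal acts. We may thus assume that $\mathfrak g$ is simple and $\mathcal H=V_\lambda$ with $\lambda=\sum_ia_i\omega_i$. Write $\kappa(\nu)=2(\nu,\vartheta)$, which is linear in ν.

**Lemma 2.** *There is a universal $c_0\in(0,1]$ such that the nodes of any connected Dynkin diagram of rank $r$ split into $\mathcal O(\log(1+r))$ classes, with $(\omega_i,\omega_j)\ge c_0\,\kappa(\omega_j)\,(\omega_i,2\delta)$ whenever $i$ and $j$ are in the same class.*

*Proof.* For exceptional diagrams use singletons. For classical ones we may use standard coordinates for the two inner products.

For $\mathfrak{su}(N)$, group the nodes $i\le N/2$ by $\lfloor\log_2i\rfloor$, and treat the others symmetrically. Within a class, $(\omega_i,\omega_j)=\min(i,j)(N-\max(i,j))/N\ge i/4$, while $\kappa(\omega_j)(\omega_i,2\delta)=i(N-i)/N\le i$.

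In types B, C and D, group the nodes by $\lfloor\log_2i\rfloor$. Node $r-1$ of $D_r$ forms its own class and is equivalent to node $r$ by symmetry. For all other nodes, $\omega_i=\epsilon_i(e_1+\dots+e_i)$ with $\epsilon_i\in\{1,\frac12\}$. Let $H$ be the first coordinate of $2\delta$. Then $(\omega_i,2\delta)\le\epsilon_i\,iH$ and $\kappa(\omega_j)\le2\epsilon_j/H$, while $(\omega_i,\omega_j)\ge\epsilon_i\epsilon_j\,i/2$ within a class. ∎

Let $\nu\ne0$ be a dominant weight supported on one class, with $\lambda-\nu$ dominant. We claim that

$$
\mathcal S\ge c_0\,\kappa(\nu),\qquad \mathcal V\ge c\min\{1,\kappa(\nu)\}. \tag{12}
$$

This proves Eq. (3), because for some class $I$ the weight $\nu=\sum_{i\in I}a_i\omega_i$ has $\kappa(\nu)\ge c\kappa/\log(1+r)$.

Let $J:V_\lambda\to V_\nu\otimes V_{\lambda-\nu}$ be the equivariant isometry that sends the highest weight vector to the product of highest weight vectors. For an observable $O'$ on $V_\nu$, put $O=J^\dagger(O'\otimes\mathbb 1)J$. With highest weight inputs, $O$ and $O'$ have the same loss. Moreover $\|O\|_\infty\le\|O'\|_\infty$ and $O^2\le J^\dagger(O'^2\otimes\mathbb 1)J$, so the shot noise does not increase. It therefore suffices to prove Eq. (12) on $V_\nu$.

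Lemma 2 gives $|\nu|^2\ge c_0\kappa(\nu)(\nu,2\delta)$, and the bound on $\mathcal S$ follows from Eq. (5).

For $\mathcal V$, put $\eta=|\nu|^2/C_\nu\ge c_0\kappa(\nu)/(1+c_0\kappa(\nu))$. Every $B\in i\mathfrak g$ has loss variance $\eta\,\mathrm{tr}\,B^2$. By Eq. (11) with $s\le2\kappa(\nu)$, every Hermitian $B$ has loss variance at most $(2\eta/c_0)\,\mathrm{tr}\,B^2$.

Let $H_a=iX_a$ and $B=\sum_az_aH_a$, with independent standard Gaussians $z_a$. Then $\mathbb E\,\mathrm{tr}\,B^2=C_\nu$. Wick's formula and $\mathrm{tr}[H_aH_bH_aH_b]\le\mathrm{tr}[H_a^2H_b^2]$ give

$$
\mathbb E\,\mathrm{tr}\,B^4\le3C_\nu^2\le3\,\mathbb E[(\mathrm{tr}\,B^2)^2].
$$

So some $B\in i\mathfrak g$ has $\mathrm{tr}\,B^2=1$ and $\mathrm{tr}\,B^4\le3$.

Write $B=B_0+B_1$, where $B_0$ keeps the eigenvalues of modulus at most $T=\sqrt{24/c_0}$. Then $\mathrm{tr}\,B_1^2\le3/T^2$, so the loss of $B_1$ has standard deviation at most $\sqrt\eta/2$. By the triangle inequality, the loss of $B_0$ has standard deviation at least $\sqrt\eta/2$. The observable $B_0/T$ gives $\mathcal V\ge c_0\eta/96$, proving Eq. (12). ∎

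## Supplementary Note 4: Proof of Proposition 1

Let $N=2^{8(m+1)}$ and $E=\mathbb C^N$. Let λ be the Young diagram with one column of each length $2,4,\dots,2^m$. It has $q<2^{m+1}$ boxes, so $q^8\le N$, and $\kappa=m/N$. It suffices to show that

$$
\mathrm{Var}[\ell_U]\le\frac{144}N\,\mathrm{tr}\,O^2
$$

for pure ρ and traceless $O$ on $V_\lambda$. Split $O=O_1+O_2$ into its adjoint-isotypic part and the remainder. Both sides are additive under this splitting, by Schur orthogonality.

**The remainder.** A highest weight μ occurring in $O_2$ is an integer vector with zero sum, whose positive entries add up to some $d$ with $2\le d\le q$. Thus

$$
C_\mu=\frac1{2N}\sum_i\mu_i(\mu_i+N+1-2i)\ge d\Big(1-\frac{2d}N\Big)\ge1.9 .
$$

Embed $V_\mu\subset E^{\otimes d}\otimes\bar E^{\otimes d}$ and $V_\lambda\subset E^{\otimes q}$. Then $2\Omega=Z-\Sigma$. Here $Z$ is $1/N$ times a sum of $dq$ swaps, and Σ is a sum of $dq$ projectors onto maximally entangled pairs across the cut between $V_\mu$ and $V_\lambda$.

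A product of two distinct such projectors maps a unit product vector to a vector of norm at most $1/N$. Indeed, if they share a tensor factor, their product has operator norm $1/N$. Otherwise it projects onto a maximally entangled state of Schmidt rank $N^2$. Using $\|Z\|\le q^2/N$ and $\|\Sigma\|\le q^2$, we get for unit $w\in V_\mu$

$$
\|2\Omega(2\Omega+1)(w\otimes\psi)\|\le\|(\Sigma^2-\Sigma)(w\otimes\psi)\|+\|Z^2-Z\Sigma-\Sigma Z+Z\|\le\frac{5q^4}N .
$$

On the λ-isotypic component, this polynomial in Ω equals $C_\mu(C_\mu-1)\ge1$. So $\|\Pi(w\otimes\psi)\|^2\le25q^8/N^2\le25/N$. Equation (10) now bounds the loss variance of $O_2$ by $(25/N)\,\mathrm{tr}\,O_2^2$.

**The adjoint part.** For $1\le l\le m$, let $\nu_l$ be λ with the bottom box of the column of length $2^l$ removed. By Pieri's rule, $V_\lambda\otimes\bar E$ is the multiplicity-free sum of the $V_{\nu_l}$ and one further module. Let $P_l$ project onto $V_{\nu_l}$, and put

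$$
w_l=\frac{\dim V_{\nu_l}}{\dim V_\lambda},\qquad \Gamma_l=\mathrm{Tr}_{V_\lambda}[P_l(\rho\otimes\mathbb 1)].
$$

Then $\Gamma_l\ge0$ and $\mathrm{Tr}\,\Gamma_l=w_l$.

Every equivariant map $\mathrm{End}(\bar E)\to\mathrm{End}(V_\lambda)$ has the form $Y\mapsto\mathrm{Tr}_{\bar E}[P(\mathbb 1\otimes Y)]$, with $P$ in the span of $\mathbb 1,P_1,\dots,P_m$. Hence $O_1=\sum_l\mathrm{Tr}_{\bar E}[P_l(\mathbb 1\otimes Y_l)]$ for traceless Hermitian $Y_l$. Schur orthogonality gives

$$
\begin{aligned}
(N^2-1)\,\mathrm{tr}\,O_1^2&=\sum_lw_l\|Y_l\|_2^2-\frac1N\Big\|\sum_lw_lY_l\Big\|_2^2,\\
(N^2-1)\,\mathrm{Var}[\ell_U(\rho,O_1)]&=\sum_{l,l'}\mathrm{Tr}[\Gamma_l\Gamma_{l'}]\,\mathrm{Tr}[Y_lY_{l'}]-\frac1N\Big\|\sum_lw_lY_l\Big\|_2^2 .
\end{aligned} \tag{13}
$$

We need two estimates.

First, $w_l\le6\cdot2^l/N$. By the hook-content formula, $w_l\le(2/N)\prod h/(h-1)$, where $h$ runs over the hook lengths of the boxes above and to the left of the removed box. The $2^l-1$ boxes above have distinct hook lengths at least 2, so they contribute at most $2^l$. The box to the left in the column of length $2^j$, $j>l$, has $h-1\ge2^{j-1}$, so these boxes together contribute at most $e$.

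Second, $\|\Gamma_l\|_\infty\le2^{1-l}w_l$. The matrix $\Gamma_l/w_l$ is the transpose of the marginal on $E$ of ρ under the isometry $V_\lambda\to V_{\nu_l}\otimes E$. Continue removing boxes from the same column until $b=2^{l-1}$ are gone. This leaves a Young diagram $\lambda'$ and gives an isometry $V_\lambda\to V_{\lambda'}\otimes E^{\otimes b}$. By Pieri's rule, $V_\lambda$ occurs exactly once in the target, inside $V_{\lambda'}\otimes\Lambda^bE$. The estimate follows because a one-particle marginal of $b$ fermions has norm at most $1/b$.

Together these give

$$
\mathrm{Tr}[\Gamma_l\Gamma_{l'}]\le2^{1-\max(l,l')}w_lw_{l'}\le\frac{12}N\,2^{-|l-l'|/2}\sqrt{w_lw_{l'}} .
$$

The matrix $(2^{-|l-l'|/2})$ has row sums below 6. So the second line of Eq. (13) is at most $(72/N)\sum_lw_l\|Y_l\|_2^2$. Since $\sum_lw_l\le N/2$, the first line is at least $\frac12\sum_lw_l\|Y_l\|_2^2$ by Cauchy–Schwarz. This proves the bound for $O_1$. ∎

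## Supplementary Note 5: Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* For a simple algebra, the rank, $h^\vee$ and the square root of the dimension agree up to universal factors. The smallest ideal acts nontrivially, so we may apply Eq. (12) to it with ν a single fundamental weight. This gives $\mathcal V\ge c/\sqrt D$.

For the upper bound we may assume that every ideal has rank at least $n$, since otherwise $\mathcal V\le1$ suffices. Consider an ideal of rank $r$ and one of its highest weights $\lambda=\sum_ia_i\omega_i$ in $\mathcal H$. Put $m=\sum_ia_i$. The level of λ is at most $6m$.

By Weyl's formula, $\log\dim V_\lambda$ is concave in λ, so $\dim V_\lambda\ge\dim V_{m\omega_i}$ for some $i$. A connected subdiagram with $d$ nodes that contains $i$ gives a positive coroot, which contributes the factor $(m+d)/d$ to Weyl's formula. Taking $d=1,\dots,r$ yields the known estimate (cf. Ref. [20])

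$$
2^n\ge\dim V_\lambda\ge\binom{m+r}r=\prod_{d=1}^m\Big(1+\frac rd\Big).
$$

Since $r\ge n$, this forces $m\le n$, and then $m\le n/\log_2(1+r/n)$. Thus every level is at most $6n$, and $\mathcal V\le4\kappa\le c'n/\sqrt D$. If $D\ge b^n$, the same estimate bounds the levels in terms of $b$ for all large $n$. For the finitely many remaining $n$, the levels are below $2^n$. ∎

*Proof of Corollary 2.* On $t$ copies with an ancilla, κ becomes $t\kappa$. Let $0\le O\le\mathbb 1$ describe the outcome. Applying Theorem 2 to $2O-\mathbb 1$ gives both variance statements, with input $v^{\otimes t}$ for the lower bound, where $v$ is a highest weight vector attaining κ.

After purification, $p$ is a 1-Lipschitz function of the output vector. If $t\kappa\le1$, Eq. (2) gives the tail bound. If $t\kappa>1$, the bound is trivial because $0\le p\le1$. ∎

## Supplementary Note 6: Proof of Proposition 2

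Write $U=U_{\mathfrak s}Z$, with independent Haar elements of $e^{\mathfrak s}$ and of the closure of $e^{\mathfrak z}$. Given $Z$, the mean loss is $\mathrm{Tr}[Z\bar\rho Z^\dagger O]$. Here $\bar\rho=\mathbb E[U_{\mathfrak s}\rho U_{\mathfrak s}^\dagger]$ is block diagonal over the isotypic components.

If $\mathfrak z$ acts by scalars on these components, the conditional mean does not depend on $Z$. The upper bounds then follow by applying Theorem 2 to $Z\rho Z^\dagger$ and averaging over $Z$. The lower bounds use a single irreducible component, on which $Z$ is a phase.

Otherwise, some multiplicity space contains orthonormal vectors $|0\rangle$ and $|1\rangle$ on which $\mathfrak z$ acts by different characters. On that space prepare $(|0\rangle+|1\rangle)/\sqrt2$ and measure $|0\rangle\langle1|+|1\rangle\langle0|$. The loss is the cosine of a uniformly distributed angle, so its variance is $1/2$. ∎
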